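# Learning Regular Languages of Small Ambiguity with Residual Automata in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study PAC learning with membership queries when the learner must return a nondeterministic automaton. The distribution is arbitrary, unknown, and supported on words of length at most $m$. The target is accepted by an $n$-state unambiguous automaton, or both it and its complement are accepted by $n$-state nondeterministic automata. We give an algorithm that returns a residual finite state automaton of error $\varepsilon$ in time $2^{O(m^{9/10}\log^{3/5}(2mn)\log^{1/10}(1/\varepsilon))}$, which also bounds the size of the output. Ambiguity $k$ multiplies the exponent by $k^{9/10}$. The minimal deterministic automaton of such a target can have $2^{\Omega(m)}$ states. Our main tool finds a large, almost monochromatic product set whenever a partition into few monochromatic product sets exists. It also gives a randomized polynomial-time algorithm that, from a Boolean matrix of deterministic communication complexity $d$, constructs a protocol of cost $O(1+d^3)$.

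**Key words:** regular inference, nondeterministic automata, proper learning, communication complexity.

## 1 Introduction

Nondeterministic automata (NFA) can be exponentially smaller than deterministic ones (DFA), and grammatical inference has long tried to profit from this. Denis, Lemay and Terlutte [DLT00] introduced residual finite state automata (RFSA) for that purpose. They ended by asking for an algorithm that, from examples drawn according to a given distribution, returns an RFSA close to the target.

From examples alone, this cannot be done in polynomial time under cryptographic assumptions, even for DFA targets [KV94]. Membership queries make DFA learnable [Ang87], but unrestricted NFA remain hard [AK95]. The algorithm NL* [BHKL09] returns an RFSA, and its guarantees are polynomial in the size of the minimal DFA. Unambiguous automata can be learned in polynomial time as automata with signed weights [BBB+00] (see also [KP20]), but no efficient way is known to turn such a hypothesis into a small NFA. When $n$ is polynomial in the word length $m$, we know of no earlier learner for unambiguous automata that returns an NFA in time $2^{o(m)}$.

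We give such a learner, for every distribution. It also handles small ambiguity, and targets of any ambiguity whose complement has a small NFA. This answers the question of [DLT00] only in part: we use membership queries, we restrict the targets, and the time is subexponential, not polynomial. The closest result in spirit is the subexponential proper learner for DNF formulas of [ABF+08].

We cut words into $r$ blocks. A small automaton of the above kind then splits the words of a given length into few product sets, each entirely positive or entirely negative. This follows from the arguments of Aho, Ullman and Yannakakis [AUY83, Yan91]. Those arguments need the automaton, however, and the learner does not have it.

Exhaustive sampling [AKK99, GGR98] finds a product set in which most words have the same label. Its cost is exponential in the inverse of the remaining error, and we need that error to be very small. Our new step is to pack product sets of the *minority* label, each only roughly correct. Recombining their sides lowers the entropy of the unknown partition, so a search of bounded depth must reach an almost perfect set. Entropy decrement arguments are familiar, for instance from [BRS11]; we have not seen this use of them.

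With two blocks, the same tool constructs communication protocols. Deterministic communication complexity is NP-hard to compute [HIL25], and hard to approximate within some constant factor under cryptographic assumptions [KW09]. The log-rank conjecture would make its value efficiently approximable up to a polynomial. We obtain such an approximation unconditionally, together with a protocol. We know of no earlier result of this kind.

After the preliminaries of Sect. 2, we relate automata to product sets in Sect. 3. We find almost perfect product sets in Sect. 4.1, present the learner in Sect. 4.2, and prove the main theorems in Sect. 4.4.

## 2 Preliminary

### 2.1 Languages and Automata

The alphabet $\Sigma$ is fixed and has at least two letters. An NFA may have several initial states. The *residual* of $L$ by $u$ is $u^{-1}L=\{v\mid uv\in L\}$. An NFA is an *RFSA* if the language accepted from each state is a residual of the language of the automaton. This holds in particular if, for each state $q$, some word leads from the initial states to exactly $\{q\}$.

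Fix a length bound $m\ge1$. A language $L$ has *type* $(n,k)$ if one of the following holds.

- (a) $L$ is accepted by an NFA with at most $n$ states, in which every word of length at most $m$ has at most $k$ accepting runs.
- (b) $k=1$, and both $L$ and its complement are accepted by NFA with at most $n$ states.

### 2.2 Learning Languages

The learner knows $n,k,m$ and $\varepsilon,\delta\in(0,1/2]$. It receives labelled examples from an unknown distribution on $\Sigma^{\le m}$, and it may ask whether any chosen word belongs to $L$. With probability at least $1-\delta$, it must return an automaton that misclassifies a random word with probability at most $\varepsilon$.

Our subroutines are randomized. By repetition and larger samples, each can be made to fail with probability at most $2^{-a}$, at a cost polynomial in $a$. We choose $a$ so that, by a union bound, the probability that any call fails is at most $\delta/2$. We then argue as if no call fails, and leave the factors polynomial in $\log(1/\delta)$ implicit in the lemmas.

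### 2.3 Information

We write $\log$ for the binary logarithm. Entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$ are measured in nats.

If $P$ has law $\pi$, and law $\pi^j$ given $J=j$, then $I(P;J)=\sum_j\Pr[J=j]\,\mathrm{KL}(\pi^j\|\pi)$. For any laws $\pi,\pi'$ and any event $E$,

$$\mathrm{KL}(\pi'\|\pi)\ \ge\ \sum_P\Big(\sqrt{\pi'(P)}-\sqrt{\pi(P)}\Big)^2\ \ge\ \Big(\sqrt{\pi'(E)}-\sqrt{\pi(E)}\Big)^2\ \ge\ \frac{\pi(E)}2-\pi'(E).\tag{1}$$

If $J_1,\dots,J_r$ are independent, then

$$I(P;J_1,\dots,J_r)\ \ge\ \sum_i I(P;J_i).\tag{2}$$

## 3 Boxes

**Definition 1.** Let $F:X_1\times\dots\times X_r\to\{0,1\}$, with $r\ge2$ and all $X_i$ finite. A *box* is a set $B_1\times\dots\times B_r$ with $B_i\subseteq X_i$, and the $B_i$ are its *sides*. We call $F(x)$ the *colour* of $x$. We say that $F$ has a *$D$-partition* if its domain can be partitioned into at most $2^D$ monochromatic boxes.

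Given a language $L$ and block lengths $\ell_1,\dots,\ell_r$ of sum at most $m$, the *block function* of $L$ is defined on the sets $X_i=\Sigma^{\ell_i}$. It has value 1 exactly when $x_1\cdots x_r\in L$.

*Example 1.* Let $t=2^q$. Let $L$ consist of the words $wc$, with $w\in\{0,1\}^t$ and $c\in\{0,1\}^q$, such that $w$ has a 1 at position $c$. An unambiguous automaton with $O(t^2)$ states guesses $c$, while a DFA needs $2^t$ states. The language $0L\cup1L^R$ is still unambiguous with $O(t^2)$ states, and both it and its reversal need $2^t$ deterministic states.

The next lemma is the $r$-party form of the arguments of [AUY83, Yan91]. A *test* is a pair $(i,T)$ with $T\subseteq X_i$.

**Lemma 1.** *Let $\mathcal B$ be a family of nonempty boxes with union $F^{-1}(1)$, and let $\mathcal T$ be a set of tests. Suppose that either*

- *(i) the boxes of $\mathcal B$ are pairwise disjoint and their sides are tests of $\mathcal T$, or*
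- *(ii) $F^{-1}(0)$ is a union of boxes whose sides are tests of $\mathcal T$.*

*Then $F$ has a $D$-partition with $D=O(r\log(2+|\mathcal B|)\log(2+|\mathcal T|))$.*

*Proof.* We process a point $x$ while keeping a set $\mathcal L$ of live boxes, initially $\mathcal B$. Call a test $(i,T)\in\mathcal T$ *useful* if $T$ is disjoint from the $i$-th side of at least $|\mathcal L|/(2r)$ live boxes.

While $|\mathcal L|\ge2$, take the first useful test with $x_i\in T$ and delete those boxes. If there is no such test, stop. If a single box remains, record for each $i$ whether $x_i$ lies in its $i$-th side.

A box containing $x$ is never deleted. Every decision is a conjunction of conditions on single coordinates, so the points with a given history form a box.

These boxes are monochromatic. This is clear when the process ends with $|\mathcal L|\le1$. Suppose it stops with $|\mathcal L|\ge2$, and recall that two disjoint boxes have disjoint $i$-th sides for some $i$.

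- In case (i), a point of colour 1 lies in a live box that is disjoint from at least $|\mathcal L|/2$ others. One of its sides would be useful, so $F(x)=0$.
- In case (ii), a point of colour 0 lies in a box that is disjoint from all live boxes. One of its sides would be useful, so $F(x)=1$.

There are at most $h=\lceil2r\ln(2+|\mathcal B|)\rceil$ deletion rounds, hence at most $(|\mathcal T|+1)^h2^r$ histories. ∎

**Lemma 2.** *If $L$ has type $(n,k)$, its block functions with $r$ blocks have $D$-partitions with $D=O(k^3r^2\log^2(2rn))$.*

*Proof.* Let $X_i(p,q)$ be the set of blocks in $X_i$ that lead from state $p$ to state $q$. A sequence $q_0,\dots,q_r$ with $q_0$ initial and $q_r$ final defines the box $\prod_iX_i(q_{i-1},q_i)$. There are at most $n^{r+1}$ such boxes, and their union is $F^{-1}(1)$.

In case (b), apply Lemma 1(ii). The tests are the at most $rn^2$ sets $X_i(p,q)$ of the automaton for the complement.

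In case (a), each point belongs to the boxes of at most $k$ sequences. As in [KNSW94], we proceed through $j=k,k-1,\dots,1$.

Consider a current part $Y$, a box in which every point belongs to the boxes of at most $j$ sequences. Intersect $Y$ with the boxes of $j$ distinct sequences, in all possible ways. The resulting boxes are pairwise disjoint. There are at most $n^{j(r+1)}$ of them, with at most $rn^{2j}$ different sides.

Apply Lemma 1(i) inside $Y$ to the indicator function of their union. It gives a partition of logarithmic size $O(j^2r^2\log^2(2rn))$. Parts inside the union have colour 1, and the other parts pass to stage $j-1$. After stage 1, the remaining parts have colour 0. Summing over $j$ gives the bound. ∎

Conversely, a union of boxes gives a residual automaton.

**Lemma 3.** *Suppose we are given $s\ge1$ boxes of words of length at most $m$, each with $r$ blocks of length at most $\ell$. In time polynomial in $s,r,m,|\Sigma|^\ell$, we can build an RFSA whose words of length at most $m$ are exactly those of their union.*

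*Proof.* Each box is accepted by a concatenation of $r$ prefix trees. Let $A$ be the disjoint union of these automata. It has no path longer than $m$.

Fix a letter $a$. Add a chain $c_0\xrightarrow{a}c_1\xrightarrow{a}\cdots\xrightarrow{a}c_m$, with $c_0$ initial. Attach to $c_m$ a deterministic binary tree whose bottom edges lead to all the states of $A$ and to all the $c_j$. This adds $O(|A|+m)$ states, and none of them is final.

No new word of length at most $m$ is accepted. After $m+1$ letters, all runs that started in $A$ have died. Hence each state is the only one reached by some word $a^mw$ with $|w|\ge1$. ∎

## 4 Learning Regular Languages Using Boxes

Throughout this section, $F$ has a $D$-partition $\mathcal P$, where $D\ge1$ is an integer. Algorithms know $D$ and can query $F$, but they do not know $\mathcal P$. We write $P(x)$ for the box of $\mathcal P$ that contains $x$.

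### 4.1 Almost Pure Cubes

**Definition 2.** A *cube of side $M$* is a product $A=A_1\times\dots\times A_r$, where each $A_i$ is a set of $M$ *tokens* carrying values in $X_i$. Different tokens may carry the same value. A point of $A$ takes the colour and the box of its tuple of values. A *subcube* is obtained by choosing equally many tokens from each $A_i$. A cube is *$\xi$-pure of colour $b$* if at most a fraction $\xi$ of its points have the other colour.

We first obtain constant purity by exhaustive sampling.

**Lemma 4.** *Let $A$ be a cube of side $M$ in which colour $b$ has frequency at least $\varphi$. Put $\rho=\varphi2^{-D}$. For any integer $s$ with $1\le s\le\rho M/(8r)$, we can find a $\frac1{16}$-pure subcube of colour $b$ and side $s$ in time $\mathrm{poly}(M)\,2^{O(r^3\log^2(r/\rho))}$.*

*Proof.* Some box of $\mathcal P$ of colour $b$ meets $A$ in a product $R_1\times\dots\times R_r$ of density at least $\rho$. Put $\eta=1/(64r)$. Choose $t=O(r^2\log(r/\rho))$ such that $2e^{-t\eta^2/8}\le\eta\rho/(64r)$.

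A trial constructs $Y_1,\dots,Y_r$ in order. At step $i$, draw $t$ uniform tuples from

$$Y_1\times\dots\times Y_{i-1}\times A_{i+1}\times\dots\times A_r.$$

For $y\in A_i$, let $\hat e(y)$ be the fraction of these tuples that get colour $1-b$ when $y$ is inserted at position $i$. Set

$$Y_i=\{y\in A_i\mid\hat e(y)\le(i-\tfrac12)\eta\}.$$

Call step $i$ *successful* if $|Y_i|\ge\rho M/(8r)$ and colour $1-b$ has frequency at most $i\eta$ in $Y_1\times\dots\times Y_i\times R_{i+1}\times\dots\times R_r$. We show that, given the success of the earlier steps, step $i$ succeeds with probability at least $\rho^t/2$.

With probability at least $\rho^t$, all the sampled tuples have their last $r-i$ coordinates in $R_{i+1}\times\dots\times R_r$. Condition on this event. The tuples are then independent and uniform in $Y_1\times\dots\times Y_{i-1}\times R_{i+1}\times\dots\times R_r$. Let $e(y)$ be the expectation of $\hat e(y)$, and call $y$ *bad* if $|\hat e(y)-e(y)|>\eta/4$. By the inequalities of Hoeffding and Markov, with probability at least $1/2$ there are at most $\eta\rho M/(32r)$ bad tokens.

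The mean of $e$ on $R_i$ is at most $(i-1)\eta$. By Markov's inequality, at least a fraction $1/(4r)$ of $R_i$ satisfies $e(y)\le(i-\frac34)\eta$. All these tokens belong to $Y_i$ unless they are bad. Therefore

$$|Y_i|\ \ge\ \frac{\rho M}{4r}-\frac{\eta\rho M}{32r}\ \ge\ \frac{\rho M}{8r}.$$

Bad tokens form at most a fraction $\eta/4$ of $Y_i$, and the other tokens of $Y_i$ satisfy $e(y)\le(i-\frac14)\eta$. So the mean of $e$ on $Y_i$ is at most $i\eta$, and the step succeeds.

If all steps succeed, colour $1-b$ has frequency at most $1/64$ in $\prod_iY_i$. Choose independently a uniform subset of size $s$ in each $Y_i$. The expected frequency is unchanged, so the resulting subcube is $\frac1{32}$-pure with probability at least $1/2$. A trial in which some $Y_i$ has fewer than $s$ tokens is abandoned.

A trial thus succeeds with probability at least $(\rho^t/2)^r/2$. We repeat trials, and accept a subcube when an estimate of accuracy $1/64$ puts its error at most $3/64$. ∎

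For a cube $A$, let $H(A)$ be the entropy of $P(x)$ when $x$ is uniform in $A$. We have $0\le H(A)\le D$. Put $G=128r^2D$. The following lemma is the key step.

**Lemma 5.** *Let $A$ be a cube of side $M$ in which colour $b$ has frequency at least $1/2$. Let $Z^1,\dots,Z^u$ be $\frac1{16}$-pure subcubes of colour $1-b$. Suppose that, in each coordinate, their sides are disjoint and cover all but $M/G$ tokens. Then some cell $C=Z_1^{j_1}\times\dots\times Z_r^{j_r}$ satisfies*

$$H(C)\le H(A)-\frac1{32r}.$$

*Proof.* Let $x$ be uniform in $A$, and let $\pi$ be the law of $P=P(x)$. Put $J_i=j$ if $x_i\in Z_i^j$, and $J_i=0$ if $x_i$ is uncovered. The variables $J_1,\dots,J_r$ are independent.

For a box $Q$ with $\pi(Q)>0$ and for $j\ge1$, define

$$\alpha_{ij}(Q)=\frac{\Pr[x_i\in Q_i\mid J_i=j]}{\Pr[x_i\in Q_i]}.$$

Since $Q$ is a product, its probability given $J_i=j$ is $\pi^{ij}(Q)=\pi(Q)\alpha_{ij}(Q)$. For the same reason, its frequency in $Z^j$ is $\pi(Q)\prod_i\alpha_{ij}(Q)$.

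Fix $j\ge1$. The boxes of colour $b$ have total frequency at most $1/16$ in $Z^j$. So those with $\prod_i\alpha_{ij}\ge1/4$ have $\pi$-mass at most $1/4$, and those with $\prod_i\alpha_{ij}<1/4$ have $\pi$-mass at least $1/4$.

For a box of the latter kind, put $a_i=\min(1,\sqrt{\alpha_{ij}})$. Then $\sum_i(1-a_i)\ge1-\prod_ia_i>1/2$. By Cauchy–Schwarz, $\sum_i(1-\sqrt{\alpha_{ij}})^2\ge1/(4r)$. Now (1) gives

$$\sum_i\mathrm{KL}(\pi^{ij}\|\pi)\ \ge\ \sum_Q\pi(Q)\sum_i\Big(1-\sqrt{\alpha_{ij}(Q)}\Big)^2\ \ge\ \frac1{16r}.$$

Because $Z^j$ is a cube, $\Pr[J_i=j]$ does not depend on $i$. Using (2), we obtain

$$I(P;J_1,\dots,J_r)\ \ge\ \frac{1-1/G}{16r}\ \ge\ \frac3{64r}.$$

All the $J_i$ are nonzero with probability at least $1-r/G$. The weighted mean of $H(C)$ over the cells is therefore at most

$$\frac{H(P\mid J_1,\dots,J_r)}{1-r/G}\ \le\ H(A)-\frac3{64r}+\frac{2rD}G\ =\ H(A)-\frac1{32r}.\qquad∎$$

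**Proposition 1.** *Let $0<\xi\le1/2$ and $\Lambda=D+\log(r/\xi)$. There is an integer $\kappa=2^{O(rD\Lambda)}$ with the following property. In any cube of side $M\ge\kappa$, we can find a $\xi$-pure subcube of side at least $M/\kappa$, together with its colour, in time $\mathrm{poly}(M)\,2^{O(r^3\Lambda^2)}$.*

*Proof.* Put

$$K=G\lceil16r2^D/\xi\rceil=2^{O(\Lambda)},\qquad h=32rD,\qquad\kappa=2K^{h+1}.$$

Discarding fewer than half of the tokens, we may assume that $K^{h+1}$ divides the side. We run the following search at recursion depths $0,\dots,h$, and stop everything at the first output.

```
Search(A), where A has side M'
  For b = 0, 1 Do
    Let B = A
    While B has side larger than M'/G Do
      Estimate the frequency of colour 1-b in B, within ξ/4
      If the estimate is at most 3ξ/4 Then Output B and b
      Else find in B a 1/16-pure subcube of colour 1-b and side M'/K,
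           and remove its tokens from B
    End While
    Call Search on every cell formed from the sides of these subcubes
  End For
```

In the Else case, colour $1-b$ has frequency at least $\xi/2$ in a cube of side at least $M'/G$. The choice of $K$ therefore allows us to apply Lemma 4.

Any output is $\xi$-pure and has side at least $M/\kappa$. Each call has at most $2K^r$ children, so there are $2^{O(r^2D\Lambda)}$ calls. With Lemma 4, this gives the time bound.

Suppose that there is no output. At each call, one of the two values of $b$ is a majority colour, so Lemma 5 provides a cell whose entropy is smaller by at least $1/(32r)$. Following these cells $h+1$ times gives a negative entropy, which is impossible. ∎

### 4.2 The Algorithm

From now on, let $\xi=(80r2^D)^{-r}$, and let $\kappa$ be given by Proposition 1. The learner builds decision trees in which each node examines a single block. The leaves of such a tree partition the domain into boxes.

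```
Tree(T), where T is a multiset of labelled points

  If T is empty, or the current depth is 160rD, Then
    Return a leaf carrying a majority label of T (0 if T is empty)

  Packing phase
  Repeat all points of T equally often, to get M ≥ 2κ points.
  Their coordinates are the tokens of a cube of side M.
  While the remaining cube has side larger than M/2 Do
    Find a ξ-pure subcube by Proposition 1, and remove its tokens
  End While
  Give index j to the tokens of the j-th subcube, and 0 to the others.

  Branching phase
  Choose a coordinate i uniformly at random.
  For each y in X_i, let g(y) be the index of a uniformly chosen token
    of value y in coordinate i (0 if there is none).
  Return a node that branches on g(x_i), whose j-th child is
    Tree({x in T : g(x_i) = j})
```

The trees are combined by a simple form of boosting [Sch90, FS97].

```
Input: a labelled sample S and an accuracy ε.

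Voting phase
  Give multiplicity 1 to each occurrence of a point in S.
  Repeat ⌈3 log(1/ε)⌉ times
    Run Tree on the current multiset until its error is at most 1/10
    Keep this tree, and double the multiplicities of its mistakes
  End Repeat

Output: the boxes, obtained by intersecting one leaf of each kept tree,
        on which more than half of the trees vote 1.
```

### 4.3 Example

Take two blocks with $q$ possible values each, and let $F(x_1,x_2)=1$ exactly when $x_1\ne x_2$. Consider a cube in which all values are equally frequent. The negative points have frequency $1/q$.

Intersecting residuals removes these errors slowly, since each residual excludes a single value. The search of Proposition 1 can use the negative points instead. For instance, it may pack subcubes whose tokens carry the same value on both sides. A cell that combines the sides of two such subcubes, for different values, contains no negative point.

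### 4.4 Results

**Lemma 6.** *On any nonempty labelled multiset, `Tree` returns a tree of error at most $1/10$ with probability at least $1/2$. The tree has at most $(2\kappa+1)^{160rD}$ leaves.*

*Proof.* Each packed subcube has side at least $M/(2\kappa)$. A node therefore has at most $2\kappa+1$ children, which bounds the number of leaves.

Fix an internal node with multiset $T$, and its packed subcubes $Z^j$, of sides $\theta_jM$. We have $\sum_j\theta_j\ge1/2$. Let $x$ be uniform in $T$; its coordinates need not be independent. Let $\pi$ be the law of $P(x)$, and let $p$ be the frequency of the rarer label in $T$.

For a fixed coordinate $i$, put $J=g(x_i)$, with $g$ random. The pair $(x_i,J)$ has the law of the value and index of a uniform token of coordinate $i$. In particular, $\Pr[J=j]=\theta_j$ for $j\ge1$.

Let $\pi^{ij}$ be the law of $P(x)$ given $J=j$. Let $\beta_{ij}(Q)$ be the fraction of the tokens of $Z_i^j$ whose value is in $Q_i$. Since $P(x)=Q$ implies $x_i\in Q_i$,

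$$\pi^{ij}(Q)\le\beta_{ij}(Q).$$

Let $E_{ij}$ be the set of boxes $Q\in\mathcal P$ whose colour is opposite to that of $Z^j$ and that satisfy $\beta_{ij}(Q)\le\xi^{1/r}$. Every box of the opposite colour satisfies $\prod_i\beta_{ij}(Q)\le\xi$, so it belongs to some $E_{ij}$. Hence

$$\sum_i\pi(E_{ij})\ge p,\qquad\pi^{ij}(E_{ij})\le2^D\xi^{1/r}=\frac1{80r}.$$

By (1), $\sum_i\mathrm{KL}(\pi^{ij}\|\pi)\ge p/2-1/80$ for every $j\ge1$.

The choices of $i$ and $g$ are independent of $x$, and conditioning on $g$ cannot increase entropy. Averaging over $i$ and $j$, we see that passing to the child containing $x$ lowers the expected entropy of $P(x)$ by at least

$$\frac1{4r}\Big(p-\frac1{40}\Big).$$

Let $p_d$ be the expected error of the tree cut at depth $d$ and labelled by majority. The sequence $p_d$ is nonincreasing. The entropy at the root is at most $D$, so summing over the $h=160rD$ levels gives

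$$\frac h{4r}\Big(p_h-\frac1{40}\Big)\le D.$$

Thus $p_h\le1/20$, and Markov's inequality concludes the proof. ∎

**Theorem 1.** *Suppose that $F$ has a $D$-partition, with $D\ge r^2$ and all $|X_i|\le N$. Let $S$ be any sample labelled by $F$, and let $0<\varepsilon\le1/2$. Using queries to $F$, with probability at least $1-\delta$, the algorithm returns at most $2^E$ disjoint boxes whose union misclassifies at most a fraction $\varepsilon$ of $S$, where*

$$E=O\big(r^3D^3\log(1/\varepsilon)\big).$$

*Its running time is polynomial in $|S|$, $N$, $2^E$ and $\log(1/\delta)$.*

*Proof.* Here $\Lambda=O(rD)$, so $\log\kappa=O(r^2D^2)$. Each tree has $2^{O(r^3D^3)}$ leaves. A call to Proposition 1 costs $\mathrm{poly}(M)\,2^{O(r^5D^2)}$, and $r^5D^2\le r^3D^3$. The bounds on time and on the number of boxes follow.

Let $v=\lceil3\log(1/\varepsilon)\rceil$. The final total multiplicity is at most $1.1^v|S|$. A point misclassified by the vote has multiplicity at least $2^{v/2}$. The fraction of such points is at most $(1.1/\sqrt2)^v\le2^{-v/3}\le\varepsilon$. ∎

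**Theorem 2.** *Languages of type $(n,k)$ are PAC learnable with membership queries, under every distribution on $\Sigma^{\le m}$, by an algorithm that returns an RFSA. Its running time is at most*

$$2^{O\left((km)^{9/10}\,\log^{3/5}(2mn)\,\log^{1/10}(1/\varepsilon)\right)}\cdot\mathrm{poly}(\log(1/\delta)).$$

*Proof.* Put $B=k^9\log^6(2mn)\log(1/\varepsilon)$ and $W=m^{9/10}B^{1/10}$.

If $B>m$, then $m\le W$. We query all words of length at most $m$ and apply Lemma 3 to the positive ones.

Otherwise, take $r=\max(2,\lceil(m/B)^{1/10}\rceil)$. Cut the words of each length at most $m$ into $r$ possibly empty blocks of length at most $\lceil m/r\rceil$. Each block has $N=2^{O(W)}$ possible values. Lemma 2 provides an integer $D\ge r^2$ with $D=O(k^3r^2\log^2(2mn))$.

Draw a sample. Apply Theorem 1 to the examples of each length, with accuracy $\varepsilon/2$ and failure probability $\delta/(2m+2)$. Its exponent is $E=O(r^9B)=O(W)$. The union of the resulting boxes has error at most $\varepsilon/2$ on the sample.

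This union is described by $O(m2^ErN)$ bits, whatever the size of the sample. By Hoeffding's inequality and a union bound, a sample of size

$$O\Big(\frac{m2^ErN+\log(1/\delta)}{\varepsilon^2}\Big)$$

ensures, with probability at least $1-\delta/2$, that its true error is at most $\varepsilon$. Since $\log(1/\varepsilon)\le B\le W$, this sample size is within the stated bound. Lemma 3 turns the union into an RFSA. ∎

We finish with the case of two blocks. Let $\chi(F)$ be the least number of monochromatic rectangles that partition a Boolean matrix $F$. Its deterministic communication complexity is at least $\log\chi(F)$.

**Theorem 3.** *There is a randomized polynomial-time algorithm that, given a Boolean matrix $F$, returns a correct deterministic protocol for it. With probability at least $2/3$, the protocol has cost $O(1+\log^3\chi(F))$.*

*Proof.* Let $F$ have at most $N$ rows and at most $N$ columns. Suppose first that we know an integer $D\ge4$ with $\chi(F)\le2^D$. Then every submatrix, and its complement, has real rank at most $2^D$. Deleting repeated rows and columns leaves at most $2^{2^D}$ of each.

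*Finding a monochromatic rectangle.* Given a submatrix, repeat its rows uniformly and its columns uniformly to form a cube. Apply Proposition 1 with $r=2$ and $\xi=2^{-D-2}$, for which $\log\kappa=O(D^2)$. We obtain a $\xi$-pure subcube, of some colour $b$.

We clean it as in [GL14]. Keep the row tokens whose error frequency is at most $2\xi$; they form at least half. Among their rows in the error matrix, choose a basis, which has at most $2^D$ members. Delete every column token on which a basis row has an error. This deletes at most half of the column tokens and leaves no error. We have found a monochromatic rectangle $U\times V$ that uses at least a fraction $1/(2\kappa)$ of the rows and of the columns of the submatrix.

*Building the protocol.* We follow Nisan and Wigderson [NW95]. Let the submatrix have rank $s$. After subtracting $b$ from all entries, it has rank at most $s+1$ and vanishes on $U\times V$. The rank of the rows in $U$ and the rank of the columns in $V$ then sum to at most $s+1$. Restoring $b$, one of these two parts has rank at most $(s+3)/2$, which is at most $3s/4$ when $s\ge6$.

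The corresponding player says whether his input belongs to that part, and we recurse. A positive answer multiplies the rank by at most $3/4$. A negative answer multiplies the number of entries by at most $1-1/(2\kappa)$. When the rank is at most 5, there are at most 32 distinct rows, and $O(1)$ bits finish the protocol.

Each path contains $O(D)$ positive answers and $O(\kappa2^D)$ negative answers. The tree therefore has $2^{O(D^3)}$ leaves and is built in time $\mathrm{poly}(N)\,2^{O(D^3)}$. A protocol tree with $t$ leaves can be rebalanced, in polynomial time, to cost $O(\log t)$ [KN97, Lemma 2.8]. This gives cost $O(D^3)$.

*Removing the knowledge of $D$.* Try all $D\ge4$ with $D^3\le\log N$, stopping each run at its time bound. Check each resulting protocol on all entries. Return the cheapest correct one, including among the candidates the protocol that sends the row index. All this takes polynomial time. If $D=\max(4,\lceil\log\chi(F)\rceil)$ is not tried, then sending the row index already costs $O(D^3)$. ∎

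## 5 Remarks and Conclusion

For unambiguous targets with $n$ and $1/\varepsilon$ polynomial in $m$, Theorem 2 gives time $2^{m^{9/10+o(1)}}$. On the languages of Example 1, determinization costs $2^{\Omega(m)}$ in either direction. So a learner can profit from nondeterminism in the worst case and for every distribution, while still returning an ordinary automaton.

The learner uses only the existence of a small monochromatic partition. Such partitions can be intersected, so Theorem 1 also applies to Boolean combinations of a few languages of type $(n,k)$.

The output is not the canonical RFSA, and it need not be as small as the target. Nothing is promised about words longer than $m$. In fact, Lemma 3 obtains the residual property by using such words, so the substance of Theorem 2 is the construction of an NFA.

We have not optimized the exponent $9/10$, and we do not know whether quasi-polynomial time is possible for unambiguous targets. We also leave open the problem of returning a small NFA for an unrestricted NFA target, even under the uniform distribution. Lemma 5 needs large rough boxes of negative words, and a general NFA need not provide them.
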